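# One Draw Suffices: Thompson Sampling for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling draws one hypothesis from a posterior and acts as if it were true. It is regarded as a tool for exploration, and the known worst-case guarantee for posterior sampling in offline reinforcement learning (RL) uses the posterior only as the critic in an actor-critic loop. We prove that convex value classes need no such loop. Take any log-concave prior, tilt it against the optimal value, draw once from the posterior, and act greedily. This policy competes with every comparator at a rate set by the prior's small-ball mass. The data may be collected adaptively, and the bound involves neither a policy class nor the number of actions. The randomness is essential, since acting greedily on any deterministic estimate fails already in dimension two. The posterior is NP-hard to sample, yet a Markov chain stopped after polynomially many steps has the same guarantee. Finally, the data diversity in our bound is necessary, instance by instance, for certifying a value.

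## 1. Introduction

An offline RL agent must choose a policy from a fixed dataset that covers only part of the environment. The usual goal is to do as well as every policy that the data support. Nguyen-Tang and Arora (2023) measured this support by a weak condition called *data diversity*. They showed that version spaces (VS), regularized optimization (RO) and posterior sampling (PS) exploit it equally well. They also asked what the least condition for offline learning is, and which algorithms can use it.

Their PS algorithm is far from the rule of Thompson (1933). It runs $T$ rounds of mirror descent over softmax policies, and every round needs an exact sample from a new posterior. Their bound therefore contains the entropy of all policies that the actor can reach, as well as the size of the action set. The VS and RO methods of Zanette et al. (2021) and Xie et al. (2021) also optimize over a separate policy class.

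There are reasons to think that the actor is needed. Pessimistic value iteration avoids it, but uses pointwise bonuses that require stronger coverage (Jin et al., 2021). Acting greedily on a pessimistic estimate of the optimal value function has been justified under extra conditions, such as an action gap or a regularized objective (Chen and Jiang, 2022; Liu, Snyder and Wei, 2026). Adding randomness seems only to make matters worse, because there is nothing left to explore.

We show that the randomness of one posterior draw does the actor's work. Our contributions are as follows.

**(I)** For every log-concave prior on a convex value class, one draw from a pessimistically tilted posterior, followed by greedy action, competes with all comparator policies (Theorem 1). To our knowledge, this is the first frequentist guarantee for Thompson sampling in offline RL under partial coverage. The corresponding VS, RO and posterior-mean rules have constant sub-optimality (Proposition 2).

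**(II)** The sampler does not have to mix. Sampling from the posterior is NP-hard (Proposition 3), but polynomially many steps of a Markov chain give an equally good policy (Theorem 2).

**(III)** Our algorithm certifies the value of its output. On each instance, any valid certificate must pay for the data diversity of some policy (Theorem 3).

| Work | Method | Value or model class | Sub-optimality |
|---|---|---|---|
| Uehara and Sun (2022) | model-based PS | realizable models | averaged over the prior |
| Nguyen-Tang and Arora (2023) | actor, $T$ exact draws | general, closed under softmax backups | $Hb\sqrt{\mathcal C\,(d_{\mathcal F}+d_\Pi)/K}+Hb\sqrt{\ln\lvert\mathcal A\rvert/T}$ |
| Golowich and Moitra (2024) | actor and critic | linear, closed under greedy backups | $\mathrm{poly}(n,H)\sqrt{\mathcal C/K}$ |
| **This paper** | **one draw, greedy** | convex, greedy backups and greedy policy values | $Hb\sqrt{\mathcal C\,d/K}$ |

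*Table 1. Leading terms. Here $K$ is the number of episodes, $H$ the horizon, $b$ the value scale, $\mathcal C$ the comparator's coverage and $n$ the feature dimension. The quantities $d_{\mathcal F}$ and $d_\Pi$ measure the value and policy classes, and $d$ is the prior-mass exponent of Assumption 1.*

**Overview of Techniques.** The posterior has the form $e^{-U}p_0$, where $U$ is not convex. Freezing the policy at the greedy policy $\pi_f$ of $f$ turns $U$ into a convex critic objective $U_{\pi_f}$, which has the same value and gradient at $f$. We would like to compare $f$ with the true value function $Q^{\pi_f}$. The usual variational analysis of posteriors cannot do this, because the target depends on the draw.

We use instead a first-order inequality for Gibbs measures, obtained by differentiating the Prékopa–Leindler inequality. Since $Q_h^{\pi_f}$ depends only on the layers of $f$ after $h$, this inequality applies one layer at a time. It also supplies a relative entropy term, which pays for the dependence of $\pi_f$ on the data. Because the argument uses only first-order stationarity, it extends to chains that have not mixed.

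## 2. Background and problem formulation

### 2.1. Episodic Markov decision process

The MDP $M$ has arbitrary state and action spaces, horizon $H$ and a fixed initial state $s_1$. We write $x=(s,a)$ and $g(s,\pi)=\mathbb E_{a\sim\pi(\cdot\mid s)}g(s,a)$. A policy $\pi$ has action-value functions $Q_h^\pi$ and value $J(\pi)=Q_1^\pi(s_1,\pi)$. All rewards and action values lie in $[-b,b]$. The greedy backup is
$$
(\mathbb T_hg)(x)=\mathbb E\big[r_h+\max_a g(s_{h+1},a)\mid x_h=x\big].
$$
We assume that maxima over actions are attained and that all selections are measurable.

### 2.2. Offline data generation

The dataset $\mathcal D$ consists of $K$ episodes $(x_h^k,r_h^k)_{h\le H}$. Episode $k$ follows a policy $\mu^k$ that may depend on all earlier episodes. We put $\mathbb E_\mu=K^{-1}\sum_k\mathbb E_{\mu^k}$.

**Value sub-optimality.** For a random output $\hat\pi$, let $\bar J(\hat\pi)=\mathbb E[J(\hat\pi)\mid\mathcal D]$ and $\mathrm{SubOpt}_\pi(\hat\pi)=J(\pi)-\bar J(\hat\pi)$. Thus we average over the algorithm's own randomness, as Nguyen-Tang and Arora (2023) do.

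### 2.3. Function classes and priors

The value class is $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where
$$
\mathcal F_h=\{\langle\phi_h(\cdot),\theta_h\rangle:\theta_h\in\Theta_h\}.
$$
Each $\Theta_h$ is a compact convex set with nonempty interior in a Euclidean space, and all members of $\mathcal F_h$ are bounded by $b$. The dimension does not enter Theorem 1, so nonparametric classes are covered by truncating a series.

We identify $f\in\mathcal F$ with its parameter in $\Theta=\prod_h\Theta_h$ and set $f_{H+1}=0$. Define
$$
V^f=\max_a f_1(s_1,a),\qquad e_h^f=\mathbb T_hf_{h+1}-f_h.
$$
Let $\pi_f$ be a greedy policy of $f$, with tie-breaking at step $h$ depending only on $f_h$.

The *value prior* is $p_0=\bigotimes_hp_{0,h}$, where $p_{0,h}$ is a log-concave density on $\Theta_h$. The *test prior* is $\nu=\bigotimes_h\nu_h$, where $\nu_h$ is any distribution over bounded functions of $x$. Neither prior depends on the data.

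### 2.4. Effective size of the priors

**Assumption 1 (Prior mass).** There are $\epsilon\in(0,b]$ and $d\ge0$ such that, for $p_0$-almost every $f$ and every $h$,
$$
p_{0,h}\big(\{g:\|g-Q_h^{\pi_f}\|_\infty\le\epsilon\}\big)\ge e^{-d},\qquad
\nu_h\big(\{w:\|w-e_h^f\|_\infty\le\epsilon\}\big)\ge e^{-d}.
$$

The first condition is approximate realizability for greedy policies. The second is approximate closedness under the greedy backup.

For finitely many actions, exact closedness under softmax backups, as in Nguyen-Tang and Arora (2023), implies both. Indeed, sending the temperature to zero gives closedness for greedy policies with uniform tie-breaking. Uniform priors on $\Theta_h$ and $\Theta_h-\Theta_h$ then satisfy Assumption 1 with $d=n\ln(4b/\epsilon)$ in dimension $n$.

## 3. Algorithms

For a policy $\pi$, let $\Delta^\pi(f)\in\mathbb R^{KH}$ be the vector of temporal difference (TD) errors
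$$
\Delta^\pi(f)_{k,h}=r_h^k+f_{h+1}(s_{h+1}^k,\pi)-f_h(x_h^k),
$$
and write $\Delta(f)=\Delta^{\pi_f}(f)$. In inner products and Euclidean norms, a tuple of functions $w$ stands for the vector $(w_h(x_h^k))_{k,h}$. Fix $\gamma=1/(128b^2)$ and define
$$
\Gamma(z)=\ln\mathbb E_{w\sim\nu}\,e^{\gamma(2\langle w,z\rangle-\|w\|^2)}
=\gamma\|z\|^2+\ln\mathbb E_{w\sim\nu}\,e^{-\gamma\|z-w\|^2}.
$$
This function is finite, smooth and convex. The likelihood $e^{-\Gamma(\Delta(f))}$ is the normalized squared-TD likelihood of Dann et al. (2021), with the competing regressor written as $f_h+w_h$. Our posterior is
$$
\hat p_\lambda(f)\propto e^{-U(f)}p_0(f),\qquad U(f)=\lambda V^f+\Gamma(\Delta(f)).
$$
The factor $e^{-\lambda V^f}$ reverses the sign of the feel-good prior of Zhang (2022). Nguyen-Tang and Arora (2023) introduced such a reversal for the value of the actor's current policy. Here it is applied to the optimal value, so the prior refers to no particular policy.

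> **Algorithm 1: Pessimistic Thompson sampling.**
> Draw $f\sim\hat p_\lambda$ and return $\pi_f$.

**Choosing the tilt.** For a confidence level $\delta\in(0,1)$, put
$$
\beta=H\big(d+K\epsilon^2/b^2+\ln(3/\delta)\big),\qquad
S(q)=\mathbb E_{f\sim q}\Gamma(\Delta(f))+\tfrac12\mathrm{KL}(q\|p_0).
$$
Let $\hat\lambda$ be the largest $\lambda\in[0,2\beta/\epsilon]$ with $S(\hat p_\lambda)\le\beta$, or zero if there is none. This choice uses no knowledge of the comparator or its coverage.

**Replacing the draw by a Markov chain.** Let $R$ be the diameter of $\Theta$, and let $G\ge1/R$ be a Lipschitz constant of $U$ on $\Theta$. The following is the proximal sampler of Lee et al. (2021), implemented by resampling.

> **Algorithm 2: Sampling without mixing.** Set $T=\lceil2(GR)^3\rceil$ and $N=\lceil(3bT/\epsilon)^2\rceil$.
> 1. Draw $\theta^0\sim p_0$.
> 2. For $t=0,\dots,T-1$:
>    - Draw $z^t\sim\mathcal N(\theta^t,G^{-2}I)$.
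>    - Draw $N$ independent proposals from the log-concave density proportional to $p_0(y)e^{-G^2\|y-z^t\|^2/2}$.
>    - Choose $\theta^{t+1}$ among the proposals with probability proportional to $e^{-U}$.
> 3. Return the greedy policy of $\theta^t$ for a uniform $t\in\{1,\dots,T\}$.

## 4. Main results

### 4.1. Data diversity

Fix witness classes $\mathcal W_h$ that contain $e_h^f$ for every $f\in\mathcal F$. Under closedness one may take $\mathcal W_h=\mathcal F_h-\mathcal F_h$.

**Definition 1** (Nguyen-Tang and Arora, 2023). The data diversity $\mathcal C(\pi;\epsilon_c)$ is the least $C\in[0,\infty]$ such that
$$
\big(\mathbb E_\pi g(x_h)\big)^2\le C\,\mathbb E_\mu[g(x_h)^2]+\epsilon_c^2
\qquad\text{for all }h\text{ and }g\in\mathcal W_h.
$$

We write the slack as a square so that $\epsilon_c$ has the units of a value. Data diversity never exceeds the single-policy concentrability coefficient.

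### 4.2. Offline learning guarantees

**Theorem 1 (One draw suffices).** Under Assumption 1, the following hold with probability at least $1-\delta$, simultaneously for all policies $\pi$ and all $\epsilon_c\ge0$.

(a) For every $\lambda>0$, the output of Algorithm 1 satisfies
$$
\mathrm{SubOpt}_\pi(\hat\pi)\le\frac{2\beta}{\lambda}+\frac{128\lambda b^2H\,\mathcal C(\pi;\epsilon_c)}{K}+H\epsilon_c+\epsilon.
$$

(b) For $\lambda=\hat\lambda$, the statistic $\hat v=\mathbb E_{f\sim\hat p_{\hat\lambda}}V^f-2\epsilon$ satisfies
$$
\bar J(\hat\pi)\ \ge\ \hat v\ \ge\ J(\pi)-32b\sqrt{\frac{H\beta\,\mathcal C(\pi;\epsilon_c)}{K}}-H\epsilon_c-2\epsilon.
$$

Suppose that $d\asymp K\epsilon^2/b^2$, which is the usual balance for a posterior contraction rate in regression. For fixed $\delta$, part (b) then gives sub-optimality $O\big(H(1+\sqrt{\mathcal C(\pi;0)})(\epsilon+b/\sqrt K)\big)$.

**Theorem 2 (Mixing is unnecessary).** On the event of Theorem 1, for every $\lambda>0$, the output of Algorithm 2 satisfies the bound in part (a) with an additional term $1/\lambda+\epsilon$. The algorithm uses $\mathrm{poly}(GR,b/\epsilon)$ evaluations of $U$ and draws from log-concave densities.

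The next result is a converse to Theorem 1(b). Fix a finite MDP $M$ and a behavior policy $\mu$ that generates independent episodes. Suppose that rewards take values $\pm b$, have means in $[-b/4,b/4]$, and are independent of the next state given $x_h$. Let each $\mathcal W_h$ be compact, convex, symmetric and bounded by $3b$. For $u_h\in\mathcal W_h/(12H)$, let $M_u$ be $M$ with its mean rewards shifted by $u$, and let $J_u^*$ be its optimal value.

**Theorem 3 (Certification requires data diversity).** Let $\tilde v$ be any statistic with $\Pr_{M_u}(\tilde v\le J_u^*)\ge3/4$ for all such $u$. If $\Pr_M(\tilde v\ge v)\ge1/2$, then
$$
v\le\sup_{\pi,\ \epsilon_c\ge0}\left\{J(\pi)-\frac b7\sqrt{\frac{\mathcal C(\pi;\epsilon_c)}{K}}-\frac{\epsilon_c}{24H}\right\}.
$$

We apply Theorems 1 and 2 in two settings.

*Linear Bellman completeness.* The features span $\mathbb R^n$ at each step and have norm at most one. Each $\mathbb T_h$ maps linear functions to linear functions. Any $Q_h^\pi$ that is linear has a parameter of norm at most $b$, and $\mathbb T_h$ maps parameters of norm at most $b$ to parameters of norm at most $B$, where $B\ge b$.

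*Besov classes.* Let $(\psi_{jl})_{j\ge0}$ be linearly independent functions, with $O(2^{jm})$ functions at level $j$ and $\sum_l|\psi_{jl}|\le1$. For $\alpha>m$, put
$$
\mathcal B=\Big\{\sum_{j,l}\theta_{jl}\psi_{jl}:\sum_{j,l}2^{j(\alpha-m)}|\theta_{jl}|\le b/2\Big\}.
$$
For rescaled wavelets on $[0,1]^m$, this is a ball of the Besov space $B^\alpha_{1,1}$. Suppose that known convex sets $\mathcal G_h\subseteq\mathcal B$ contain every $Q_h^\pi$ and satisfy $\mathbb T_h\mathcal G_{h+1}\subseteq\mathcal G_h$, with $\mathcal G_{H+1}=\{0\}$.

**Proposition 1 (Explicit rates).** With probability at least $1-\delta$, Algorithm 1 with $\lambda=\hat\lambda$ has the following guarantees for all $\pi$.

(i) In the linear setting, take $p_{0,h}$ uniform on the ball of radius $b$ and $\nu_h=\mathcal N(0,B^2I)$ on linear functions. Then
$$
\mathrm{SubOpt}_\pi(\hat\pi)=\tilde O\Big(Hb\sqrt{n\,\mathcal C(\pi;0)/K}+b/K\Big).
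$$
Given an oracle that maximizes linear functions over actions, Algorithm 2 runs in time $\mathrm{poly}(n,H,K,\lambda b)$.

(ii) In the Besov setting, a truncated Laplace prior gives
$$
\mathrm{SubOpt}_\pi(\hat\pi)=\tilde O\Big(Hb\big(1+\sqrt{\mathcal C(\pi;0)}\big)K^{-\alpha/(2\alpha+m)}\Big),
$$
where diversity is measured on $\mathcal G_h-\mathcal G_h$ and the constants depend on $\alpha$ and the dictionary.

We highlight three consequences.

**(I) Sampling succeeds where optimization fails.** VS, RO and PS are comparable as critics. Once the actor is removed, they are no longer comparable.

**Proposition 2.** There is a family of four-action bandits, with a common two-dimensional convex class, on which Algorithm 1 has sub-optimality $\tilde O(K^{-1/2})$ against the behavior policy. For every $K$, each of the following has sub-optimality at least $1/3$ against the behavior policy on some member of the family:

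- any rule that computes $\hat f\in\mathcal F$ deterministically and acts greedily, with tie-breaking depending only on the set of maximizers;
- Algorithm 1 with $\lambda=0$ and symmetric priors.

The first item covers the VS minimizer, the RO minimizer, and the posterior mean or mode under every prior.

**(II) The policy is easier to obtain than the posterior.** Theorem 2 cannot be explained by fast mixing.

**Proposition 3.** Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples from $\hat p_\lambda$ within total variation $1/2$. This holds for deterministic MDPs with $H=2$, exact realizability and closedness, uniform value priors on polytopes, and Gaussian test priors.

**(III) Data diversity is the minimal condition for certified learning.** Theorems 1(b) and 3 optimize the same expression over $(\pi,\epsilon_c)$. Their coefficients differ only by factors depending on $H$ and $\beta$.

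They also apply to the same instances. For example, let $M$ be linear Bellman complete with $|Q^\pi|\le3b/4$, let $\mathcal F_h$ contain all linear functions bounded by $b$, and take $\mathcal W_h=3\mathcal F_h$. By the argument of Appendix E(i), every $M_u$ satisfies Assumption 1 with uniform priors, $\epsilon=b/K$ and $d=O(n\ln K)$. Theorem 3 concerns certificates, and does not rule out a learner that performs well without being able to certify it.

### 4.3. Extended discussion

**Compared with actor-critic methods.** For convex classes, Theorem 1 removes the actor, the policy entropy and the action-volume term from the PS bound of Nguyen-Tang and Arora (2023). Part (b) also removes the need to tune $\lambda$ to one comparator. The polynomial-time statement of Theorem 2 is for a given $\lambda$.

In the linear case, Zanette et al. (2021) showed that the factor $\sqrt n$ is unavoidable in general. Golowich and Moitra (2024) showed that linear Bellman completeness does not imply softmax closedness, and gave the first algorithm for this setting, an actor-critic method.

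For a Besov ball, the bound of Nguyen-Tang and Arora gives at best $K^{-\alpha/(2\alpha+2m)}$, even if its policy entropy is ignored. Nguyen-Tang et al. (2022) obtain that exponent under uniform coverage. Our exponent is minimax optimal already for binary classification (Yang, 1999). Fan et al. (2020) attain it for Hölder classes under uniform coverage and with sample splitting.

**Compared with value-based pessimism.** Penalizing the estimated value underlies conservative Q-learning (Kumar et al., 2020) and the method of Chen and Jiang (2022). In preference learning, Z. Liu et al. (2024) and Cen et al. (2025) use a similar penalty with a KL-regularized policy and no unknown dynamics. Lin et al. (2026) bias a model ensemble toward low values inside regularized policy optimization. We need neither a gap nor a policy regularizer.

**The role of convexity.** Unlike the results of Nguyen-Tang and Arora, ours do not cover arbitrary classes, and some restriction is necessary. Take three actions, $\mathcal F=\{(\frac12,-1,0),(-1,\frac12,0)\}$, and data on the third action only. Every distribution over greedy actions loses at least $1/4$ to the behavior policy in one of the two bandits. For nonconvex classes closed only under the greedy backup, Liu, Snyder and Wei (2026) rule out every algorithm.

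## 5. Conclusion

With a log-concave prior tilted against the optimal value, Thompson sampling is a sample-efficient offline RL algorithm. Its randomness produces the mixture of policies that earlier methods construct with an actor. The guarantee needs only first-order stationarity of the sampling distribution, so it can be attained efficiently even when the posterior cannot be sampled.

## Appendix A. Preparation

We use the following notation.

| Symbol | Meaning |
|---|---|
| $\mathrm{KL}(q)$ | $\mathrm{KL}(q\Vert p_0)$ |
| $\ell$ | $\ln(3/\delta)$ |
| $\mathcal E(f)$ | $\sum_h\mathbb E_\mu[e_h^f(x_h)^2]$ |
| $B_h(f)$ | $\{g_h\in\mathcal F_h:\lVert g_h-Q_h^{\pi_f}\rVert_\infty\le\epsilon\}$ |
| $B(f)$ | $\prod_hB_h(f)$ |
| $U_\pi(g)$ | $\lambda g_1(s_1,\pi)+\Gamma(\Delta^\pi(g))$ |

We also use three standard facts.

- *Prékopa–Leindler.* Let $\tau\in(0,1)$. If nonnegative measurable functions satisfy $F_0((1-\tau)x+\tau y)\ge F_1(x)^{1-\tau}F_2(y)^\tau$ for all $x,y$, then $\int F_0\ge(\int F_1)^{1-\tau}(\int F_2)^\tau$.
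- *Donsker–Varadhan.* We have $\mathbb E_qX\le\mathrm{KL}(q\|p)+\ln\mathbb E_pe^X$, with equality when $q\propto e^Xp$.
- *Tensorization.* If $p=\bigotimes_ip_i$ and $q$ has marginals $q_i$, then
$$
\sum_i\mathrm{KL}(q_i\|p_i)\le\mathrm{KL}(q\|p)\le\sum_i\mathbb E_q\,\mathrm{KL}\big(q(\cdot\mid\theta_{-i})\|p_i\big).\tag{1}
$$

### A.1. A first-order inequality for Gibbs measures

The next lemma is a functional form of an isoperimetric argument of Bobkov (1999). It is closely related to the transport inequalities of Otto and Villani (2000).

**Lemma A.1.** Let $p$ be a log-concave density with bounded support, let $W$ be locally Lipschitz, and let $q\propto e^{-W}p$. For every compact set $B$ with $p(B)>0$,
$$
\mathbb E_{x\sim q}\max_{y\in B}\langle\nabla W(x),y-x\rangle\ge\mathrm{KL}(q\|p)+\ln p(B).
$$

*Proof.* Put $W_\tau(x)=\max_{y\in B}W((1-\tau)x+\tau y)$. By log-concavity, the functions
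$$
F_0=e^{-W}p,\qquad F_1=e^{-W_\tau/(1-\tau)}p,\qquad F_2=\mathbf 1_Bp
$$
satisfy the Prékopa–Leindler hypothesis. Hence
$$
\ln\mathbb E_pe^{-W}\ge(1-\tau)\ln\mathbb E_pe^{-W_\tau/(1-\tau)}+\tau\ln p(B).
$$
By Donsker–Varadhan, the left side equals $-\mathbb E_qW-\mathrm{KL}(q\|p)$. The first term on the right is at least $-\mathbb E_qW_\tau-(1-\tau)\mathrm{KL}(q\|p)$. Therefore
$$
\mathbb E_q[W_\tau-W]/\tau\ge\mathrm{KL}(q\|p)+\ln p(B).
$$
The difference quotients are uniformly bounded on the support of $p$. As $\tau\downarrow0$, they converge to $\max_{y\in B}\langle\nabla W(x),y-x\rangle$ wherever $W$ is differentiable. Rademacher's theorem and dominated convergence finish the proof. ∎

### A.2. Comparing a draw with the value of its greedy policy

Call a distribution $q$ *regular* if $q=\rho\,\hat p_\lambda$ with $\ln\rho$ locally Lipschitz on the ambient Euclidean space. Define its stationarity error by $\iota(q)=R\,\mathbb E_q\|\nabla\ln\rho\|$. In particular, $\iota(\hat p_\lambda)=0$.

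**Lemma A.2.** For every dataset, every $\lambda\ge0$ and every regular $q$,
$$
\mathbb E_qU(f)+\mathrm{KL}(q)\le\mathbb E_q\max_{g\in B(f)}U_{\pi_f}(g)+Hd+\iota(q).
$$

*Proof.* **Step 1: Freezing the policy.** The potential $U$ involves finitely many convex functions $\theta_h\mapsto\max_a\langle\phi_h(s,a),\theta_h\rangle$. They are all differentiable at almost every $f$. At such a point their gradients equal the subgradients $\phi_h(s,\pi_f)$.

Consequently $U$ and $U_{\pi_f}$ have the same value and gradient at $f$. For a fixed policy $\pi$, the map $\Delta^\pi$ is affine, so $U_\pi$ is convex. It follows that
$$
\langle\nabla U(f),g-f\rangle\le U_{\pi_f}(g)-U(f)\qquad\text{for all }g.\tag{2}
$$

**Step 2: Conditioning on the other layers.** Let $W=U-\ln\rho$, so that $q\propto e^{-W}p_0$. Given $f_{-h}$, the law of $f_h$ is proportional to $e^{-W(\cdot,f_{-h})}p_{0,h}$.

The function $Q_h^{\pi_f}$ depends only on $f_{h+1},\dots,f_H$. Thus $B_h(f)$ is a fixed compact set under this conditioning. Lemma A.1 and Assumption 1 give
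$$
\mathbb E_q\max_{g_h\in B_h(f)}\langle\nabla_hW(f),g_h-f_h\rangle
\ge\mathbb E_q\,\mathrm{KL}\big(q(\cdot\mid f_{-h})\|p_{0,h}\big)-d.
$$
Summing over $h$ and using the second inequality in (1), we obtain
$$
\mathbb E_q\max_{g\in B(f)}\langle\nabla W(f),g-f\rangle\ge\mathrm{KL}(q)-Hd.
$$
Finally, $\langle\nabla W,g-f\rangle\le\langle\nabla U,g-f\rangle+R\|\nabla\ln\rho\|$. Combining this with (2) proves the lemma. ∎

### A.3. Concentration

**Lemma A.3.** With probability at least $1-\delta$, every distribution $q$ with $\mathrm{KL}(q)<\infty$ satisfies
$$
\mathbb E_q\max_{g\in B(f)}\Gamma(\Delta^{\pi_f}(g))\le\tfrac14\mathrm{KL}(q)+\tfrac14\ell+6\gamma KH\epsilon^2,\tag{3}
$$
$$
\frac{K}{512b^2}\,\mathbb E_q\mathcal E(f)\le S(q)+\beta.\tag{4}
$$

*Proof.* **Step 1: Noise terms for fixed $f$.** Fix an $f$ for which Assumption 1 holds. Put
$$
\zeta=\Delta^{\pi_f}(Q^{\pi_f}),\qquad\xi=\Delta(f)-e^f.
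$$
Given the history up to $x_h^k$, each of $\zeta_{k,h}$ and $\xi_{k,h}$ has mean zero and lies in an interval of length $4b$. Apply Hoeffding's lemma successively, noting that $2b^2(8\gamma)^2=\gamma$. For every fixed tuple of functions $w$ and every $\chi\in\{\zeta,-\xi\}$, this gives
$$
\mathbb E_{\mathcal D}\exp\big(8\gamma\langle w,\chi\rangle-\gamma\|w\|^2\big)\le1.\tag{5}
$$

Let $\nu^f$ be $\nu$ conditioned on $\max_h\|w_h-e_h^f\|_\infty\le\epsilon$, and let $\bar w$ be its mean. Neither depends on the data. Define
$$
\begin{aligned}
X(f)&=\ln\mathbb E_{w\sim\nu}\exp\big(2\gamma\langle w,\zeta\rangle-\tfrac\gamma4\|w\|^2\big),\\
Y(f)&=-2\gamma\langle\bar w,\xi\rangle-\tfrac\gamma4\|\bar w\|^2,\\
Z_h(f)&=\tfrac\gamma2\sum_k\Big(\tfrac12\mathbb E_{\mu^k}[e_h^f(x_h)^2]-e_h^f(x_h^k)^2\Big).
\end{aligned}
$$
By (5) and Jensen's inequality, $\mathbb E_{\mathcal D}e^{4X}\le1$ and $\mathbb E_{\mathcal D}e^{4Y}\le1$.

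Since $|e_h^f|\le3b$, we have $4\gamma(e_h^f)^2\in[0,1]$. Applying $e^{-y}\le1-y/2$ on $[0,1]$, one episode at a time, gives $\mathbb E_{\mathcal D}e^{8Z_h}\le1$.

**Step 2: Change of measure.** By Markov's inequality, with probability at least $1-\delta$, each of
$$
\mathbb E_{p_0}e^{4X},\qquad\mathbb E_{p_0}e^{4Y},\qquad\frac1H\sum_h\mathbb E_{p_0}e^{8Z_h}
$$
is at most $3/\delta$. On this event, concavity of the logarithm gives $\sum_h\ln\mathbb E_{p_0}e^{8Z_h}\le H\ell$.

The variable $Z_h$ depends only on $(f_h,f_{h+1})$. Applying the first inequality in (1) separately to odd and even $h$ shows that the relative entropies of these pair marginals sum to at most $2\mathrm{KL}(q)$. Donsker–Varadhan now gives, for all $q$,
$$
\max\{\mathbb E_qX,\mathbb E_qY\}\le\tfrac14(\mathrm{KL}(q)+\ell),\qquad
\sum_h\mathbb E_qZ_h\le\tfrac14\mathrm{KL}(q)+\tfrac18H\ell.\tag{6}
$$

**Step 3: Proof of (3).** For $g\in B(f)$, the entries of $v=\Delta^{\pi_f}(g)-\zeta$ are bounded by $2\epsilon$. Hence
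$$
2\langle w,v\rangle\le\tfrac34\|w\|^2+\tfrac43\|v\|^2\le\tfrac34\|w\|^2+6KH\epsilon^2.
$$
Thus $\Gamma(\Delta^{\pi_f}(g))\le X(f)+6\gamma KH\epsilon^2$, and (3) follows from (6).

**Step 4: Proof of (4).** Restrict the expectation defining $\Gamma$ to the conditioning event of $\nu^f$, which has mass at least $e^{-Hd}$. Jensen's inequality and the identity $2\langle w,e^f\rangle-\|w\|^2=\|e^f\|^2-\|w-e^f\|^2$ give
$$
\Gamma(\Delta(f))\ge-Hd+\gamma\|e^f\|^2-\gamma KH\epsilon^2+2\gamma\langle\bar w,\xi\rangle.
$$
Using $\|\bar w\|^2\le2\|e^f\|^2+2KH\epsilon^2$, we obtain
$$
\Gamma(\Delta(f))\ge\tfrac\gamma2\|e^f\|^2-Hd-\tfrac32\gamma KH\epsilon^2-Y(f).
$$
Also $\frac\gamma2\|e^f\|^2=\frac{\gamma K}4\mathcal E(f)-\sum_hZ_h(f)$. Taking expectations and applying (6) gives
$$
\tfrac{\gamma K}4\mathbb E_q\mathcal E(f)\le S(q)+Hd+\tfrac32\gamma KH\epsilon^2+\tfrac14\ell+\tfrac18H\ell\le S(q)+\beta.\qquad∎
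$$

### A.4. Decoupling lemma

The following is the decoupling step of Nguyen-Tang and Arora (2023), applied to the greedy backup.

**Lemma A.4.** For all $f\in\mathcal F$, all $\pi$ and all $\epsilon_c\ge0$ with $\mathcal C(\pi;\epsilon_c)<\infty$,
$$
J(\pi)-V^f\le\sqrt{H\,\mathcal C(\pi;\epsilon_c)\,\mathcal E(f)}+H\epsilon_c.
$$

*Proof.* Telescoping along a trajectory of $\pi$ gives
$$
J(\pi)-V^f=\sum_h\mathbb E_\pi\big[r_h+\max_af_{h+1}(s_{h+1},a)-\max_af_h(s_h,a)\big]\le\sum_h\mathbb E_\pi e_h^f(x_h).
$$
Apply Definition 1 to each term, and then Cauchy–Schwarz to the sum. ∎

## Appendix B. Proof of Theorem 1

Work on the event of Lemma A.3, which does not depend on $\lambda$. Write $C=\mathcal C(\pi;\epsilon_c)$, which we may assume finite.

For $g\in B(f)$, we have $g_1(s_1,\pi_f)\le J(\pi_f)+\epsilon$. Insert this and (3) into Lemma A.2. Since $Hd+\ell/4+6\gamma KH\epsilon^2<\beta$, every regular $q$ satisfies
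$$
\lambda\,\mathbb E_q\big[V^f-J(\pi_f)-\epsilon\big]+S(q)<\beta+\iota(q).\tag{7}
$$

**Part (a).** Combining (7) with (4) gives
$$
\mathbb E_qJ(\pi_f)\ge\mathbb E_q\Big[V^f+\frac{K\mathcal E(f)}{512b^2\lambda}\Big]-\frac{2\beta+\iota(q)}\lambda-\epsilon.
$$
By Lemma A.4 and the AM–GM inequality,
$$
J(\pi)\le V^f+\frac{K\mathcal E(f)}{512b^2\lambda}+\frac{128\lambda b^2HC}K+H\epsilon_c.
$$
Consequently,
$$
J(\pi)-\mathbb E_qJ(\pi_f)\le\frac{2\beta+\iota(q)}\lambda+\frac{128\lambda b^2HC}K+H\epsilon_c+\epsilon.\tag{8}
$$
Taking $q=\hat p_\lambda$ proves (a).

**Part (b).** The map $\lambda\mapsto S(\hat p_\lambda)$ is continuous, and (7) gives $S(\hat p_0)<\beta$. Hence $\hat\lambda>0$. Put $q=\hat p_{\hat\lambda}$.

- If $\hat\lambda<2\beta/\epsilon$, then $S(q)=\beta$, so (7) gives $\mathbb E_q[V^f-J(\pi_f)]\le\epsilon$.
- If $\hat\lambda=2\beta/\epsilon$, then (4) gives $S(q)\ge-\beta$, so (7) gives $\mathbb E_q[V^f-J(\pi_f)]\le2\epsilon$.

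In both cases $\bar J(\hat\pi)\ge\hat v$. Moreover, $S(q)\le\beta$ and (4) imply $\mathbb E_q\mathcal E(f)\le1024b^2\beta/K$. Lemma A.4 and Jensen's inequality yield
$$
J(\pi)-\mathbb E_qV^f\le32b\sqrt{HC\beta/K}+H\epsilon_c.\qquad∎
$$

## Appendix C. Proof of Theorem 2

Balasubramanian et al. (2022) proposed Fisher information as a measure of stationarity for sampling. Chewi and Wibisono (2026) proved its averaged decay along the proximal sampler for smooth potentials. We include a direct argument because our potential is nonsmooth and constrained. Unmixed chains were used for inference by K. Liu et al. (2024).

**Step 1: The ideal chain.** Let $p=\hat p_\lambda$ and $\sigma=1/G$. Let $P$ be the joint law of $\theta\sim p$ and $z\sim\mathcal N(\theta,\sigma^2I)$. Suppose first that $\theta^{t+1}$ is drawn exactly from $P(\cdot\mid z^t)$.

Write $q_t=\rho_tp$ for the law of $\theta^t$, and put $\tilde\rho_t(z)=\mathbb E_P[\rho_t(\theta)\mid z]$. The pair $(\theta^{t+1},z^t)$ has density $\tilde\rho_t(z)$ with respect to $P$. Therefore
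$$
\rho_{t+1}(\theta)=\mathbb E_{z\sim\mathcal N(\theta,\sigma^2I)}\tilde\rho_t(z).
$$
The initial density $\rho_0\propto e^U$ is bounded above and away from zero on $\Theta$. These bounds are preserved, so $\rho_{t+1}$ is smooth and positive, and $q_{t+1}$ is regular. Differentiating gives
$$
\mathbb E[z^t\mid\theta^{t+1}=\theta]=\theta+\sigma^2\nabla\ln\rho_{t+1}(\theta).
$$
By Donsker–Varadhan, a law with mean $\theta+v$ has relative entropy at least $\|v\|^2/(2\sigma^2)$ with respect to $\mathcal N(\theta,\sigma^2I)$. Data processing and the chain rule therefore give
$$
\mathrm{KL}(q_t\|p)\ge\mathrm{KL}(\tilde\rho_tP\|P)\ge\mathrm{KL}(q_{t+1}\|p)+\frac{\sigma^2}2\mathbb E_{q_{t+1}}\|\nabla\ln\rho_{t+1}\|^2.
$$
Also $\mathrm{KL}(q_0\|p)\le\max_\Theta U-\min_\Theta U\le GR$. Summing over $t$ and applying Cauchy–Schwarz, we get
$$
\frac1T\sum_{t=1}^T\iota(q_t)\le R\sqrt{\frac{2GR}{\sigma^2T}}\le1.
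$$
Averaging (8) over $t$ proves the bound for the ideal chain, with the additional term $1/\lambda$.

**Step 2: Resampling.** Given $z$, let $m_z$ be the proposal distribution. Then $P(\cdot\mid z)=\omega m_z$, where $\omega=e^{-U}/\mathbb E_{m_z}e^{-U}$.

The measure $m_z$ is $G^2$-strongly log-concave. Under such a measure, a $G$-Lipschitz function satisfies $\mathbb Ee^{t(U-\mathbb EU)}\le e^{t^2/2}$ for all real $t$ (Bobkov and Ledoux, 2000). Together with Jensen's inequality, this gives $\mathbb E_{m_z}\omega^2\le e^2<9$.

For proposals $y_1,\dots,y_N$ and any function with $|\varphi|\le1$,
$$
\left|\frac{\sum_i\omega(y_i)\varphi(y_i)}{\sum_i\omega(y_i)}-\frac1N\sum_i\omega(y_i)\varphi(y_i)\right|\le\left|1-\frac1N\sum_i\omega(y_i)\right|.
$$
The right side has expectation at most $3/\sqrt N$. Each step is thus within total variation $3/(2\sqrt N)$ of the ideal step. Since $|J|\le b$, the expected value of the output changes by at most $3bT/\sqrt N\le\epsilon$. The algorithm uses $TN$ proposals and evaluations in total. ∎

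## Appendix D. Proof of Theorem 3

Put $\kappa=1/(12H)$ and $\varrho=b/\sqrt{12K}$. Define
$$
\mathcal U=\Big\{u\in\prod_h\kappa\mathcal W_h:\sum_h\mathbb E_\mu[u_h^2]\le\varrho^2\Big\}.
$$
All reward probabilities in $M_u$ lie in $[1/4,3/4]$. Bounding relative entropy by the $\chi^2$-divergence, one reward contributes at most $4u_h(x)^2/(3b^2)$.

For $u\in\mathcal U$, the relative entropy between the data laws of $M$ and $M_u$ is therefore at most $1/9$. By Pinsker's inequality, their total variation is less than $1/4$. Thus $\Pr_M(\tilde v\le J_u^*)>1/2$, which implies $v\le J_u^*$.

The value of $\pi$ in $M_u$ is $J(\pi)+\sum_h\mathbb E_\pi u_h$. It is affine in $u$ and linear in the occupancy measure of $\pi$, and both range over compact convex sets. The minimax theorem gives a single policy $\pi$ with
$$
J(\pi)+\sum_h\mathbb E_\pi u_h\ge v\qquad\text{for all }u\in\mathcal U.
$$
Let $D=J(\pi)-v$, which is nonnegative because $0\in\mathcal U$. For $g\in\mathcal W_h$, take $u_h=\pm tg$ with $t=\min\{\kappa,\varrho/(\mathbb E_\mu g^2)^{1/2}\}$, and set the other layers to zero. This gives
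$$
(\mathbb E_\pi g)^2\le\frac{D^2}{t^2}\le\frac{D^2}{\varrho^2}\mathbb E_\mu[g^2]+\frac{D^2}{\kappa^2}.
$$
With $\epsilon_c=D/\kappa$, we have $D\ge\varrho\sqrt{\mathcal C(\pi;\epsilon_c)}$ and $D=\kappa\epsilon_c$. Averaging these two relations and using $2\sqrt{12}<7$ proves the theorem. ∎

## Appendix E. Proof of Proposition 1

### Part (i): Linear Bellman completeness

**Greedy policies have linear values.** This observation is due to Golowich and Moitra (2024). We need it only for almost every $f$, which has a short proof.

Write $\mathbb T_h\langle\phi_{h+1},\theta\rangle=\langle\phi_h,\tau_h(\theta)\rangle$. For each $x$, the map $\theta\mapsto\langle\phi_h(x),\tau_h(\theta)\rangle$ is convex and Lipschitz. Since the features span, $\tau_h$ is Lipschitz and hence differentiable almost everywhere.

Let $\theta$ be the parameter of $f_{h+1}$. The vector $\mathbb E[\phi_{h+1}(s_{h+1},\pi_f)\mid x_h=x]$ is a subgradient of this convex map at $\theta$. If $\tau_h$ is differentiable there, that vector equals $D\tau_h(\theta)^\top\phi_h(x)$ for every $x$. The mean reward $\langle\phi_h,\tau_h(0)\rangle$ is also linear. Backward induction shows that $Q^{\pi_f}$ is linear, and so belongs to $\mathcal F$.

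**Prior mass.** Take $\epsilon=b/K$. Shrinking the parameter ball toward $Q_h^{\pi_f}$ gives $p_{0,h}(B_h(f))\ge(2K)^{-n}$.

The parameter of $e_h^f$ has norm at most $2B$. Its $\epsilon$-ball contains a cube of side $2\epsilon/\sqrt n$, on which the Gaussian density is at least $e^{-9/2}(2\pi B^2)^{-n/2}$. Assumption 1 thus holds with $d=5+n\ln(2\sqrt nKB/b)$, and Theorem 1(b) gives the rate.

**Running time.** Let $\Phi_h$ be the matrix with rows $\phi_h(x_h^k)^\top$. Gaussian integration gives $\Gamma(z)=\gamma z^\top Az+\text{const}$, where $A$ is block diagonal with blocks
$$
\Phi_h\big(\Phi_h^\top\Phi_h+I/(2\gamma B^2)\big)^{-1}\Phi_h^\top.
$$
In particular, $0\preceq A\preceq I$. The map $\Delta$ is $2\sqrt K$-Lipschitz and has norm at most $3b\sqrt{KH}$. We may therefore take $G=\lambda+K\sqrt H/b$, while $R=2b\sqrt H$.

Each proposal is a Gaussian restricted to a product of balls. It can be sampled to inverse-polynomial total variation in polynomial time (Lovász and Vempala, 2007). Accuracy $1/(KTN)$ per proposal adds only $O(b/K)$ to the bound.

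### Part (ii): Besov classes

Laplace priors for Besov classes were studied by Agapiou et al. (2021). We verify the mass bound directly, and may assume that $K$ is large.

Choose $L$ with $D:=2^{Lm}\asymp K^{m/(2\alpha+m)}$, and put $\eta=2^{-L\alpha}$. Keep the levels $j\le\lceil L\alpha/(\alpha-m)\rceil$. There are $n=K^{O(1)}$ coefficients, and truncation changes each member of $\mathcal B$ by at most $b\eta$. Give the coefficients independent Laplace distributions with scales
$$
\sigma_j=b2^{-j(\alpha-m)}/D=b\eta\,2^{(L-j)(\alpha-m)}.
$$

Each of the $O(D)$ coefficients at levels $j\le L$ lies in $[-b\eta,b\eta]$ with probability at least $\eta/2$. With probability at least $1/2$, every remaining coefficient is bounded by $\sigma_j\ln(2n)$. When all these events occur, the series has supremum norm $O(b\eta\ln K)$.

Translation by a truncated member of $\mathcal B$ reduces the density by at most a factor $e^{D/2}$. Hence, for some $\epsilon_0=O(b\eta\ln K)$, every $\epsilon_0$-ball centered in $\mathcal B$ has mass $e^{-O(D\ln K)}$.

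Let $\mathcal F_h$ consist of the truncated series within distance $\epsilon_0$ of $\mathcal G_h$. Its parameter set is compact and convex with nonempty interior, and its members are bounded by $b$. Let $p_{0,h}$ be the Laplace law conditioned on $\mathcal F_h$. Conditioning preserves log-concavity and does not decrease the mass of the $\epsilon_0$-balls centered in $\mathcal G_h$.

Let $\nu_h$ be the law of the difference of two independent draws from $p_{0,h}$. Since $\mathbb T_h$ is nonexpansive in the supremum norm, each $e_h^f$ is within $4\epsilon_0$ of a member of $\mathcal G_h-\mathcal G_h$. Assumption 1 follows with $\epsilon=6\epsilon_0$ and $d=O(D\ln K)$. As $K\eta^2\asymp D$, we have $\beta=\tilde O(HD)$.

If $C$ is the diversity for $\mathcal G_h-\mathcal G_h$ with zero slack, the triangle inequality gives
$$
|\mathbb E_\pi e_h^f|\le\sqrt{C\,\mathbb E_\mu[(e_h^f)^2]}+4(1+\sqrt C)\epsilon_0.
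$$
The residual class therefore has diversity at most $2C$ with slack $O((1+\sqrt C)\epsilon_0)$. Theorem 1(b) finishes the proof. ∎

## Appendix F. Proofs of Propositions 2 and 3

### Proof of Proposition 2

Let the actions be $\{-1,-\frac12,\frac12,1\}$, and take
$$
\mathcal F=\{a\mapsto\theta_1+a\theta_2:|\theta_1|+|\theta_2|\le1\}.
$$
For $c\in\{\pm\frac12\}$ and $t\in\{\pm\frac23\}$, action $a$ has deterministic reward $t(a-c)$, and the behavior policy always plays $c$. The behavior policy has value zero and diversity at most one. Theorem 1 with uniform priors gives the upper bound.

The data do not depend on $t$. An action distribution with mean $\bar a$ has value $t(\bar a-c)$, so it loses $\frac23|\bar a-c|$ for one sign of $t$.

The maximizers of a member of $\mathcal F$ form $\{1\}$, $\{-1\}$ or the whole action set. Let $\bar a_0$ be the mean action chosen in the last case, and pick $c$ with $|\bar a_0-c|\ge1/2$. Every deterministic estimate then gives $|\bar a-c|\ge1/2$.

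If $\lambda=0$ and the priors are symmetric, the posterior is invariant under $\theta\mapsto-\theta$. Hence $\bar a=0$, and again the loss is $1/3$. ∎

This example also illustrates how the tilted draw works. On the line $\theta=t(-c,1)$ of functions that fit the data, the tilt is $e^{-\lambda(|t|-ct)}$. Normalized over the whole line, it gives $t>0$ probability $(1+c)/2$. The mean greedy action is then exactly $c$.

### Proof of Proposition 3

Given a $0/1$ matrix $A$ with $n$ columns, it is NP-hard to decide whether $Az=0$ for some $z\in\{\pm1\}^n$ (Charikar et al., 2011).

**The instance.** Take $b=2$. At $s_1$, action $0$ has reward zero and leads to a state with zero features and rewards. Action $i\in\{1,\dots,n\}$ has reward $-2$ and leads to state $i$. There the actions are $c\in\{-1,0,1\}$, all with reward zero. Define $\mathcal F$ by
$$
\begin{aligned}
&f_2(i,c)=cz_i,&&z\in[-1,1]^n,\quad\|Az\|_\infty\le\tfrac12,\\
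&f_1(s_1,0)=v,\quad f_1(s_1,i)=y_i-2,&&y\in[0,1]^n,\quad-\tfrac1n\textstyle\sum_iy_i\le v\le1.
\end{aligned}
$$
The true action values correspond to $(v,y,z)=0$. The backup of $f_2$ corresponds to $v=0$ and $y_i=|z_i|$. Thus realizability and closedness hold exactly. Also $V^f=v$.

The data contain $K/n$ copies of each action $i\ge1$, followed by $c=0$. Use uniform value priors and standard Gaussian test priors. Dropping an additive constant, we have
$$
U=\lambda v+\kappa\sum_i(|z_i|-y_i)^2,\qquad\kappa=\frac{2a^2}{1+2a},\qquad a=\frac{\gamma K}n.
$$
Take $\lambda=n^3$ and $K=1024n^4$. Then $a=2\lambda$ and $\kappa\ge\lambda$.

**The gap.** If a signing exists, choosing it as $z$, with $y=\mathbf 1$ and $v=-1$, gives $U=-\lambda$.

Suppose that no signing exists. For any feasible $z$, round it to a sign vector $\bar z$. Then $\|A\bar z\|_\infty\ge1$, so $n-\|z\|_1=\|\bar z-z\|_1\ge1/2$. Writing $u_i=|z_i|-y_i$, we obtain
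$$
\frac U\lambda\ge-\frac{\|z\|_1}n+\sum_i\Big(\frac{u_i}n+u_i^2\Big)\ge-1+\frac1{2n}-\frac1{4n}.
$$
Thus $U\ge-\lambda+n^2/4$ on all of $\Theta$.

**Concentration.** Shrink $\Theta$ toward a minimizer of $U$ by the factor $1/(GR)$. The resulting set has prior mass $(GR)^{-(2n+1)}$, and $U\le\min U+1$ on it. Therefore
$$
\hat p_\lambda\big(U\ge\min U+n^2/4\big)\le e^{1-n^2/4}(GR)^{2n+1}=o(1),
$$
because $GR$ is polynomial in $n$.

Run the supposed sampler, and accept if its output lies in $\Theta$ and has $U<-\lambda+n^2/4$. This test never accepts when no signing exists. It accepts with probability at least $1/2-o(1)$ when one does. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
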